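# Inference for SDEs driven by Hermite processes of large order

Claude

*Autonomous unpublished manuscript*

**Abstract.** One trajectory of a stochastic differential equation with additive Hermite noise is observed at $n$ equidistant points of a fixed interval. The drift, the noise intensity function, the Hurst parameter $H$ and the Hermite order $q$ are all unknown. We determine how large $q$ may be if it is to be estimated. The order (in relative error) and the average noise intensity can be estimated consistently, uniformly in $2\le q\le n^\vartheta$, if $\vartheta<1/2$, and by no method if $\vartheta>1/2$. For $\vartheta<1/4$, the order is recovered exactly. In contrast, as $q\to\infty$, the normalized quadratic variation needs more than $q^{q/(2-2H)}$ observations to approach its limit.

*Keywords:* Hermite process, Hermite order, noise intensity, sample complexity, multiplicative chaos.
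*2020 MSC:* 60G22, 62M09, 62C20.

## 1. Introduction

This article concerns the amount of data needed for inference on Hermite processes (HPs). The HP $Z^{H,q}$ with Hurst parameter $H\in(1/2,1)$ and order $q\in\mathbb N$ is the limit in the non-central limit theorem for functionals of Hermite rank $q$ [10, 16]. It lives in the $q$th Wiener chaos, and its covariance does not depend on $q$.

Most of the statistical literature deals with the Hurst parameter. Quadratic variations were analyzed in [17, 6], where the rate $n^{-(2-2H)/q}$ and a Rosenblatt limit were found for $q\ge2$. Asymptotically normal estimators were constructed in [3, 14]. Homogenization limits and generalized HPs were recently treated in [1] and [2], and SDEs with Rosenblatt noise in [8].

The estimation of $q$ was taken up by Čoupek and Kříž [7] for the equation
$$dY_t=g(Y_t)\,dt+f(t)\,dZ^{H,q}_t,\qquad t\in[0,1], \tag{1.1}$$
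observed at the points $i/n$. They give consistent estimators of $H$, of $|f|$ and of $\sigma:=\|f\|_{L^2(0,1)}$. They also estimate $q$ when $f$ is constant and either $f$ is known or $g=0$.

In these works the order is fixed as $n\to\infty$, and the rate $n^{-(2-2H)/q}$ degenerates as $q$ grows. This leaves open which orders can be resolved from $n$ observations, and whether the degeneration comes from the method or from the model. We obtain the following answers.

- The normalized quadratic variation converges to $\sigma^2$ if and only if $qn^{-(2-2H)/q}\to0$ (Theorem 3.1). This restricts $q$ to about $(2-2H)\log n/\log\log n$.
- For every $\vartheta<1/2$, a single procedure estimates $\sigma$ and $H$ consistently, uniformly in $2\le q\le n^\vartheta$, and estimates $q$ with error at most $q^2n^{-1/2+o(1)}$ (Theorem 5.4).
- For $\vartheta>1/2$, neither $q$ nor $\sigma$ can be estimated consistently, uniformly in $q\le n^\vartheta$. This holds even if $H$ is known, $g=0$ and $f$ is constant (Theorem 6.2).

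The sample size needed for consistent estimation is therefore $q^{2+o(1)}$. For recovering the integer $q$ without any error, we show that $q^{4+\eta}$ observations suffice and $q^{3-\eta}$ do not. We do not close this second gap.

The exponent $2$ arises as follows. The Gaussian field behind the HP has a component $N$ that is constant on $[0,1]$. Given $N=x$, the noise is a mixture of complex multiplicative chaoses. Its amplitude is proportional to $\sigma q^{-1/4}e^{x^2/4}$, and the mean chaos parameter has real part proportional to $x/\sqrt q$. These two numbers do not determine $(\sigma,q,x)$. The missing information is in a term of relative size $1/q$, which we isolate by means of fourth-order variations.

Several tools are borrowed. The white noise on intervals is a variant of the cone construction of [5, 4]. Complex and imaginary chaos, with their Coulomb gas moments, are studied in [13, 12], and their relation to Wick powers in [11]. We also use the classical saddle point treatment of Hermite polynomials [15], Richardson extrapolation, and conditioning along finitely many Gaussian directions as in [9]. Lemma 4.3 is an instance of what physicists call an operator product expansion. The estimates on multiplicative chaos that we need are proved below.

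**Organization of the article.** Section 2 gives a construction of HPs of all orders on one probability space. Section 3 treats the quadratic variation. In Section 4 we expand filtered variations in powers of $1/q$. The estimators are built in Section 5 and the lower bounds are proved in Section 6. Appendix A contains three auxiliary lemmas.

**Conventions.**

- The sample sizes $n,m$ are powers of two.
- We set $b:=2-2H$, $\beta:=\sqrt b$, $\alpha:=b/q$ and $c_H:=H(2H-1)$.
- The monic Hermite polynomials are $He_k$, colons denote Wick ordering, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$. In particular, ${:}e^G{:}=e^{G-\mathsf EG^2/2}$, also for complex $G$.
- Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $q$, $n$ or $m$.
- An estimator takes an arbitrary value wherever its formula is undefined.

## 2. Preliminaries

Throughout, $q\ge2$ and $H$ belongs to a known compact set $\mathcal K\subset(1/2,1)$. In (1.1), $Y_0\in\mathbb R$, the function $g$ is Lipschitz, and $f$ is strictly positive and $\frac12$-Hölder continuous. We fix $c\in(0,1/2]$ such that $c\le b$ for all $H\in\mathcal K$.

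### 2.1. Construction of Hermite processes

Let $W$ be a Gaussian white noise on the set of bounded intervals $(u,v)$ with control measure $\mu(du\,dv)=r^{-2}du\,dv$, where $r=v-u$. Let $\mathcal F_\ell$ be generated by $W$ on $\{r\ge\ell\}$. For $t\in[0,1]$, let $C_t$ be the set of intervals that contain $t$ but not all of $[0,1]$. For $0<\ell\le1$ put
$$X^\ell(t)=X^\ell_\alpha(t):=\sqrt{1+\alpha}\int_{C_t\cap\{r\ge\ell\}}r^{-\alpha/2}\,dW .$$
If $|s-t|=d$, the left endpoints of the intervals of length $r$ in $C_s\cap C_t$ fill a set of measure $(r-d)_+-(r-1)_+$. Hence $X^\ell$ has covariance
$$K^\ell(d)=K(d\vee\ell)+\ell^{-\alpha}(1-d/\ell)_+,\qquad K(d):=\frac{d^{-\alpha}-1}{\alpha}, \tag{2.1}$$
and $0\le K^\ell\le K$. We also allow $\alpha=0$, in which case $K(d)=\log(1/d)$.

Let $N$ be a standard normal variable independent of $W$. As $\ell\downarrow0$, the covariance of $\xi^\ell:=N+\sqrt\alpha X^\ell$ increases to $|s-t|^{-\alpha}$. For bounded $\varphi$ define, with the limit in $L^2(\Omega)$,
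$$Z^\ell(\varphi):=\sqrt{\frac{c_H}{q!}}\int_0^1\varphi(t)\,{:}\xi^\ell(t)^q{:}\,dt,\qquad Z(\varphi):=\lim_{\ell\downarrow0}Z^\ell(\varphi). \tag{2.2}$$
The HP is the normalized integral of the $q$th Wick power of a generalized Gaussian field $\xi$ with covariance $|s-t|^{-\alpha}$ [10, 16]. Its law does not depend on how $\xi$ is realized, since it is the $L^2$-limit of the same expression for local averages of $\xi$. We therefore take $Z^{H,q}_t=Z(\mathbf 1_{[0,t]})$, so that $Z(\varphi)$ is the Wiener integral of $\varphi$.

### 2.2. Conditioning on the constant component

Since ${:}(N+G)^q{:}=\sum_k\binom qkHe_{q-k}(N)\,{:}G^k{:}$ for $G$ independent of $N$, the variable $Z(\varphi)$ is a polynomial in $N$. We write $\mathsf P_x$ for the law obtained by setting $N=x$. By orthogonality,
$$\mathsf E_xZ(\varphi)^2=c_H\iint\varphi(s)\varphi(t)\sum_{k=0}^q\binom qk\frac{He_{q-k}(x)^2}{(q-k)!}\,\alpha^kK(|s-t|)^k\,ds\,dt. \tag{2.3}$$
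The same formula holds for $Z-Z^\ell$ with $K^k-(K^\ell)^k$ in place of $K^k$. It is classical that $He_j(x)^2/j!\to0$ locally uniformly in $x$ [15, Section 8.22]. Thus, for $x$ in a compact set,
$$\mathsf E_xZ(\varphi)^2\lesssim\iint\frac{|\varphi(s)\varphi(t)|}{|s-t|^b}\,ds\,dt,\qquad \mathsf E_x|Z(\varphi)-Z^\ell(\varphi)|^2\lesssim\|\varphi\|_\infty^2\,\ell^{1-b}. \tag{2.4}$$
The first bound also holds under $\mathsf P$. By Kolmogorov's criterion, the Hölder norm of $\int_0^\bullet f\,dZ$ of any order below $H-1/2$ is bounded in $L^2$ uniformly in $q$, under both measures. Gronwall's lemma gives $\|Y\|_\infty\lesssim1+\|\int_0^\bullet f\,dZ\|_\infty$.

## 3. Quadratic variation for large orders

Put $V_n:=\sum_{i<n}(Y_{(i+1)/n}-Y_{i/n})^2$ and $\lambda_n:=qn^{-\alpha}$. Define $\Psi(\infty,x):=0$ and, for $\lambda<\infty$,
$$\Psi(\lambda,x):=\sum_{k\ge0}\frac{\lambda^k}{(k!)^2}He_{2k}(x)=\frac1\pi\int_0^\pi e^{2\sqrt\lambda\,x\cos\phi-2\lambda\cos^2\phi}\,d\phi .$$

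**Theorem 3.1.** *Let $n,q\to\infty$ with $\lambda_n\to\lambda\in[0,\infty]$. Then*
$$n^{2H-1}V_n\xrightarrow{\ \mathsf P\ }\sigma^2\,\Psi(\lambda,N).$$
*The limit equals $\sigma^2$ if and only if $\lambda=0$, and in that case*
$$n^{2H-1}V_n=\sigma^2\big(1+\lambda_n(N^2-1+o_{\mathsf P}(1))\big). \tag{3.1}$$

*Proof. Step 1.* Let $I_i=[i/n,(i+1)/n)$ and $\mathcal V_n:=n^{2H-1}\sum_iZ(f\mathbf 1_{I_i})^2$. The square roots of $n^{2H-1}V_n$ and $\mathcal V_n$ differ by at most $n^{H-1}\|g(Y)\|_\infty=O_{\mathsf P}(n^{H-1})$. Since $\lambda_n\ge n^{-o(1)}$, it suffices to treat $\mathcal V_n$.

*Step 2.* Let $\lambda=\infty$. For $|s-t|=u/n$, the sum in (2.3) is $|s-t|^{-b}$ times the average of $He_j(x)^2/j!$ over the binomial law with parameters $q$ and $(u/n)^\alpha$. The mean of this law is $\lambda_nu^\alpha\to\infty$. By dominated convergence, $\mathsf E_x\mathcal V_n\to0$ for every $x$.

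*Step 3.* Let $\lambda<\infty$, so that $q=o(\log n)$. The product formula gives the chaos decomposition $\mathcal V_n=\sum_{k=0}^q\mathcal T_k$, where
$$\mathcal T_k=c_Hn^{2H-1}\binom qk\frac1{k!}\sum_i\iint_{I_i^2}f(s)f(t)|s-t|^{k\alpha-b}\,{:}\xi(s)^k\xi(t)^k{:}\,ds\,dt .$$
Consequently,
$$\mathsf E[\mathcal T_k\mid N]=a_k\binom qk\frac{n^{-k\alpha}}{k!}He_{2k}(N),$$
where $0\le a_k\le\|f\|_\infty^2$, $a_k\to\sigma^2$ for each $k$, and $a_0=\sigma^2+O(n^{-1/2})$. The $L^2$-norm of this term is $O((2\lambda_n)^k/k!)$. Hence both asymptotic formulas hold for $\mathsf E[\mathcal V_n\mid N]$.

It remains to bound the fluctuations. Pairs of equal or adjacent cells contribute $O(9^q/n)$ to $\|\mathcal T_k-\mathsf E[\mathcal T_k\mid N]\|_2^2$, by hypercontractivity. For cells at distance $d/n$, the covariance of the two Wick products lies between $(2k)!$ and $(2k)!\,(d/n)^{-2k\alpha}$. The remaining pairs therefore contribute at most a constant times
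$$\binom qk^2\,4^kn^{-2k\alpha}\,\frac1n\sum_{d=1}^n\big((d/n)^{-2k\alpha}-1\big).$$
This is at most $4k\alpha(2\lambda_n)^{2k}/(k!)^2$ if $2k\alpha\le1/2$, and at most $2\cdot16^qn^{-1/2}$ otherwise. Summation over $k$ yields
$$\|\mathcal V_n-\mathsf E[\mathcal V_n\mid N]\|_2^2\lesssim\alpha\lambda_n^2+n^{-1/3}=o(\lambda_n^2).\qquad\square$$

**Remark 3.2.** The condition $\lambda_n\to0$ forces $n>q^{q/(2-2H)}$ eventually. If $n$ is a power of $q$, then $n^{2H-1}V_n$ tends to zero in probability although its mean tends to $\sigma^2$.

## 4. Expansion of filtered variations

In this section $q\to\infty$, and we work under $\mathsf P_x$ with $x$ in a compact set. Fix a power of two $\varepsilon$ such that $L:=\log(1/\varepsilon)\asymp\log^2q$.

We write $U\prec a$, or $U=O_\prec(a)$, if for all $\eta,D>0$ we have $\mathsf P_x(|U|>q^\eta a)\le q^{-D}$ for large $q$, uniformly in the parameters involved. This relation is stable under products and under maxima over polynomially many variables. It holds if $\|U\|_r\le C_rL^Ca$ for every $r$. A quantity is *negligible* if it is $O(q^{-D})$ for every $D$.

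### 4.1. A mixture representation

Put
$$M_z(\varphi):=\int_0^1\varphi(t)\,{:}e^{zX^\varepsilon(t)}{:}\,dt,\qquad \mathbb D:=\{z\in\mathbb C:|z-i\beta|\le1/L\}.$$
Let $\varepsilon\le\ell\le1$. By (2.1), $K^\ell(d)=\log(1/(d\vee\ell))+O(1)$ and $0\le K^\ell(0)-K^\ell(d)\lesssim d/\ell$. A Gaussian integration gives, for fixed $k$ and $r$,
$$\|{:}e^{\zeta X^\ell(t)}{:}\|_r\lesssim\ell^{-k^2b/2}\qquad\text{if }\zeta=ik\beta+O(1/L). \tag{4.1}$$
For centered, jointly Gaussian complex variables we have ${:}e^{G+\Delta}{:}={:}e^G{:}\,\exp(\Delta-\mathsf EG\Delta-\mathsf E\Delta^2/2)$. Hence
$$\|{:}e^{G+\Delta}{:}-{:}e^G{:}\|_r\lesssim a\,\|{:}e^G{:}\|_{2r}\qquad\text{if }\|\Delta\|_2+|\mathsf EG\Delta|\le a\lesssim1. \tag{4.2}$$

**Lemma 4.1.** *Let $|\varphi|\le1$ be supported in an interval of length $h\ge\varepsilon$, and let $z\in\mathbb D$. Then $\|M_z(\varphi)\|_r\lesssim Lh^H$. Replacing $X_\alpha$ by $X_{\alpha'}$, where $0\le\alpha'\le\alpha$, changes $M_z(\varphi)$ by $O(L^3|\alpha-\alpha'|h^H)$ in $L^r$.*

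*Proof.* Apply Lemma A.1 with $\delta=\varepsilon$ and $a=b/2$ to
$$U_i=\varepsilon^{-H}\int_{i\varepsilon}^{(i+1)\varepsilon}\varphi(t)\,{:}e^{zX^\varepsilon(t)}{:}\,dt.$$
Conditioning on $\mathcal F_\ell$ replaces $X^\varepsilon$ by $X^\ell$, so the hypotheses follow from (4.1). For the second claim, the definition of $X^\ell_\alpha$ gives $\|X^\ell_\alpha(t)-X^\ell_{\alpha'}(t)\|_2\lesssim L^{3/2}|\alpha-\alpha'|$. We repeat the argument for the difference, using (4.2) with $a\asymp L^2|\alpha-\alpha'|$. $\square$

For real $v$ let $\omega=i\sqrt q\,e^{-iv/\sqrt q}$ and $z=\sqrt\alpha\,\omega=i\beta e^{-iv/\sqrt q}$. Define a complex measure on the arc $\{z:|v|\le L\}$ by
$$\mathfrak m_x(dz):=\frac{\sqrt{c_H\,q!}}{\pi\sqrt q}\;\omega^{-q}e^{\omega x-\omega^2/2}\,dv .$$
Write its total mass as $A(x)e^{i\Theta(x)}$ with $A(x)>0$, and let $\nu_x$ be $\mathfrak m_x$ divided by this mass. Note that
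$$e^{zy}\,\mathfrak m_x(dz)=\mathfrak m_{x+\sqrt\alpha\,y}(dz),\qquad y\in\mathbb R. \tag{4.3}$$

**Proposition 4.2.** *For $|\varphi|\le1$, up to a remainder of negligible $L^2$-norm,*
$$Z(\varphi)=\operatorname{Re}\int M_z(\varphi)\,\mathfrak m_x(dz). \tag{4.4}$$
*The mass satisfies*
$$A^2=c_H\sqrt{\tfrac2{\pi q}}\,e^{x^2/2}\big(1+O(q^{-1/2})\big),\quad \Theta=x\sqrt q-\tfrac{q\pi}2+O(q^{-1/2}),\quad \Theta'=\sqrt q+O(1). \tag{4.5}$$
*Moreover, $\int|z-i\beta|^k\,d|\nu_x|\lesssim q^{-k/2}$ for each $k\geq0$, and with $\gamma:=\sqrt\alpha\,x/2$,*
$$\int(z-i\beta)\,d\nu_x=\gamma+i\,\frac{\alpha-2\gamma^2}{4\beta}+O(q^{-3/2}),\qquad \int(z-i\beta)^2d\nu_x=\gamma^2+\frac\alpha2+O(q^{-3/2}). \tag{4.6}$$

*Proof.* The variable ${:}(\xi^\varepsilon)^q{:}/q!$ is the $q$th Taylor coefficient of
$$\omega\mapsto e^{\omega x-\omega^2/2}\,{:}e^{\omega\sqrt\alpha X^\varepsilon}{:}.$$
Cauchy's formula on $|\omega|=\sqrt q$ and conjugation symmetry show that (4.4) is exact for $Z^\varepsilon(\varphi)$ if $v$ runs over $|v|\le\pi\sqrt q/2$. With $\phi=v/\sqrt q$, the density equals
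$$\frac{\sqrt{c_Hq!}\,(e/q)^{q/2}}{\pi\sqrt q}\,e^{i(x\sqrt q-q\pi/2)}\,G(v),$$
where
$$\log G=x\sqrt q\sin\phi-q\sin^2\phi+i\big[x\sqrt q(\cos\phi-1)+q(\phi-\tfrac12\sin2\phi)\big].$$
We have $|G|\le e^{|xv|-4v^2/\pi^2}$, and $\|M_z(\varphi)\|_2^2\le\iint e^{bK^\varepsilon}\lesssim1$ for $|z|=\beta$. So the range $|v|>L$ is negligible. By (2.4), so is $Z-Z^\varepsilon$, and (4.4) follows.

For $|v|\le L$, the function $G$ has the expansion
$$G(v)=e^{xv-v^2}\Big(1+\frac i{\sqrt q}\big(\tfrac23v^3-\tfrac12xv^2\big)+\cdots\Big) \tag{4.7}$$
in powers of $i/\sqrt q$, whose coefficients are real polynomials in $(x,v)$. The remainder in the bracket after order $k$ is at most $q^{-(k+1)/2}$ times a polynomial in $|v|$. Stirling's formula now gives $A$ and $\Theta$.

The weight $e^{xv-v^2}$ is proportional to a normal density with mean $x/2$ and variance $1/2$. Therefore
$$\int v\,d\nu_x=\frac x2+\frac i{2\sqrt q}+O(q^{-1}),\qquad \int v^2d\nu_x=\frac{x^2}4+\frac12+O(q^{-1/2}).$$
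The moment statements follow by expanding $z=i\beta e^{-iv/\sqrt q}$. Finally, $\Theta'=\operatorname{Im}\int\omega\,d\nu_x$. $\square$

### 4.2. Sums of local products

Let $p\in\{2,4\}$, and let $\mathbf w=(w^1,\dots,w^p)$ be bounded functions supported in $[0,R]$, where $R\in\mathbb N$. Write $t_i=i/m$ and $w_{m,i}(t):=m\,w(mt-i)$ for $0\le i\le m-R$. Here $m$ is at most a fixed power of $q$.

Take signs $e\in\{\pm1\}^p$ and points $z_j$ with $|z_j-ie_j\beta|\le1/L$. Put $\bar e=\sum_je_j$ and $\zeta=\sum_jz_j$. For a cutoff $\ell_0\le1/m$ with $\ell_0\asymp1/m$, define
$$C_m(\mathbf z):=\int\prod_jw^j(u_j)\exp\Big(\sum_{j<k}z_jz_kK^\varepsilon\big(\tfrac{|u_j-u_k|}m\big)\Big)du,\qquad \mathcal E_i:=m\int_{t_i}^{t_{i+1}}{:}e^{\zeta X^{\ell_0}(t)}{:}\,dt .$$
By Lemma A.2, the integral of the modulus of the integrand in $C_m$ is $O(m^{b(p-\bar e^2)/2})$.

**Lemma 4.3.** *Let $\mathcal I$ consist of $k$ consecutive indices, and let $|a_i|\le1$. Then*
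$$\Big\|\sum_{i\in\mathcal I}a_i\Big(\prod_jM_{z_j}(w^j_{m,i})-C_m(\mathbf z)\,\mathcal E_i\Big)\Big\|_r\lesssim L^5m^{pb/2}k^{1/2}.$$
*If $\bar e\ne0$, then $\|\sum_{i\in\mathcal I}a_i\mathcal E_i\|_r\lesssim L\,m^{b\bar e^2/2}k^{1-c}$. This bound remains true if a bounded deterministic weight is inserted in the integrals $\mathcal E_i$.*

*Proof.* Let $U_i$ be the difference in the inner brackets. By Lemma 4.1 and (4.1), $\|U_i\|_r\lesssim L^4m^{pb/2}$. We have
$$\prod_j{:}e^{z_jX^\varepsilon(s_j)}{:}=\exp\Big(\sum_{j<k}z_jz_kK^\varepsilon(|s_j-s_k|)\Big)\,{:}e^{\sum_jz_jX^\varepsilon(s_j)}{:}.$$
Thus, for $\ell\ge1/m$, we obtain $\mathsf E[U_i\mid\mathcal F_\ell]$ by inserting into the integral $C_m$ the factor
$$m\int_{t_i}^{t_{i+1}}\Big({:}e^{\sum_jz_jX^\ell(t_i+u_j/m)}{:}-{:}e^{\zeta X^\ell(t)}{:}\Big)dt .$$
By (4.1) and (4.2), the $L^r$-norm of this factor is $O((m\ell)^{-1/2}\ell^{-b\bar e^2/2})$. Hence $\|\mathsf E[U_i\mid\mathcal F_\ell]\|_r\lesssim m^{pb/2}(m\ell)^{-1/2}$, and Lemma A.1 applies with $\delta=1/m$ and $a=1/2$. The second claim follows from (4.1) and Lemma A.1 with $a=b\bar e^2/2\ge c$. $\square$

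### 4.3. The term of order $1/q$

A *filter* is a step function with jumps at integers, support in $[0,R]$ and integral zero. For a tuple $\mathbf w$ of filters, the variation
$$S_m(\mathbf w):=\frac1m\sum_{i=0}^{m-R}\prod_{j=1}^pY(w^j_{m,i}),\qquad Y(\varphi):=\int_0^1\varphi\,dY,$$
can be computed from the observations whenever $m\le n$.

Let $\kappa_{jk}=\log(1/|u_j-u_k|)$. For signs with $\bar e=0$ put $E_e=\sum_{j<k}e_je_k\kappa_{jk}$, $\Phi_k=\sum_{j\ne k}e_j\kappa_{jk}$, and
$$P_e=\sum_{j<k}(1+e_je_k)\kappa_{jk}-\frac b2\Big(\sum_k\Phi_k\Big)^2,\qquad Q_e=-\frac b2\sum_{j<k}e_je_k\kappa_{jk}^2-\frac b4\sum_k\Phi_k^2 .$$
Define
$$(\mathcal W_0,\mathcal W_1,\mathcal W_2)(\mathbf w;b):=\sum_{\bar e=0}\int\prod_jw^j(u_j)\,\exp(-bE_e)\,(1,P_e,Q_e)\,du .$$
By Lemma A.2, these integrals converge and are smooth in $b\in(0,1)$. For $p=2$ we have $P_e=Q_e=0$.

Adding a constant $a$ to every $\kappa_{jk}$ changes $\Phi_k$ to $\Phi_k-ae_k$. A direct substitution then gives
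$$E_e\mapsto E_e-\tfrac p2a,\qquad P_e\mapsto P_e+\tfrac{p(p-2)}2a,\qquad Q_e\mapsto Q_e. \tag{4.8}$$

The letter $\mathcal U$ denotes a *universal* quantity, which may change from line to line. By this we mean a polynomial in $x^2$, $\log m$ and $\log n$ whose coefficients are smooth functions of $b$ and do not depend on $q$, $f$, $g$ or $Y_0$.

**Theorem 4.4.** *Let $q^2\le n\le q^6$, $m\le n\lesssim m$ and $b_*:=b+\alpha/2$. There are random variables*
$$\Lambda_p=(A/2)^p\,n^{pb/2}\Big(\int_0^1f^p\Big)\big(1+O_\prec(q^{-1/2})\big),\qquad \Gamma_p=\frac{\alpha x^2}4+O_\prec(q^{-3/2}),$$
*not depending on $m$ or $\mathbf w$, such that, with $s_p:=\frac p2b_*+\frac{p(p-2)}2\Gamma_p$,*
$$\begin{aligned}\frac{S_m(\mathbf w)}{\Lambda_p}={}&\Big(\frac mn\Big)^{s_p}\Big[(\mathcal W_0+\Gamma_p\mathcal W_1+\alpha\mathcal W_2)(\mathbf w;b_*)+q^{-2}\mathcal U\Big]\\&+\sum_{k\in\{2,4\}}\Big(\frac mn\Big)^{b(p-k^2)/2}\pi_k\Big(\log\frac mn\Big)+O_\prec(q^{-5/2}+n^{-1/2}).\end{aligned} \tag{4.9}$$
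*Here $\pi_2,\pi_4$ are polynomials of degree at most four. Their coefficients are $O_\prec(n^{-c})$ and do not depend on $m$.*

*Proof. Step 1: drift and intensity.* By (4.4) and Lemma 4.1, $Z(\varphi)\prec A\|\varphi\|_\infty h^H$ whenever $\varphi$ is supported in an interval of length $h\ge1/m$. Apply this to $f\mathbf 1_{[s,t]}$ with $s,t$ in a grid whose mesh is a large negative power of $q$. Between grid points, use the Hölder bound of Section 2.2. We obtain $\|Y\|_\infty\prec1$ and
$$\sup_{|t-s|\le R/m}|Y_t-Y_s|\prec m^{-1}+Am^{-H}\lesssim Am^{-1/2}.$$
Since filters have integral zero, the same bound holds for $\int g(Y_t)w_{m,i}(t)\,dt$. Together with the Hölder continuity of $f$, this gives
$$Y(w_{m,i})=f(t_i)Z(w_{m,i})+O_\prec(Am^{b/2-1/2}).$$

*Step 2: reduction to chaos integrals.* Let $\mathfrak m_x^+=\mathfrak m_x$. Let $\mathfrak m_x^-$ be the conjugate measure on the conjugate arc, and put $\mathfrak m_x^e=\bigotimes_j\mathfrak m_x^{e_j}$. Define $\nu^e_x$ in the same way. We insert (4.4), apply Lemma 4.3 with $\ell_0=1/n$, and integrate in $\mathbf z$ by Minkowski's inequality. This yields
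$$S_m=2^{-p}\sum_e\int C_m(\mathbf z)\,\mathcal M(\zeta)\,\mathfrak m^e_x(d\mathbf z)+O_\prec(A^pn^{pb/2-1/2}), \tag{4.10}$$
where $\mathcal M(\zeta):=\int_0^1f(t)^p\,{:}e^{\zeta X^{1/n}(t)}{:}\,dt$. We have used that $m^{-1}\sum_if(t_i)^p\mathcal E_i$ differs from $\mathcal M(\zeta)$ by $O(n^{b\bar e^2/2-1/2})$ in $L^r$.

By Lemma A.2, the region where some $|u_j-u_k|<m\varepsilon$ contributes negligibly to $C_m$ and to all the integrals below. Outside this region,
$$K^\varepsilon\big(\tfrac{|u_j-u_k|}m\big)=\sum_{l\ge1}\frac{\alpha^{l-1}}{l!}(\kappa_{jk}+\log m)^l,\qquad z_jz_k=-be_je_k\exp\Big(-i\,\frac{e_jv_j+e_kv_k}{\sqrt q}\Big), \tag{4.11}$$
with $0\le\kappa_{jk}+\log m\le L$ and $|v_j|\le L$. We expand the integrand in powers of $q^{-1/2}$ up to the fourth. The relative remainder is $O(q^{-5/2}L^C)$.

*Step 3: terms with $\bar e\ne0$.* The expansion of $C_m$ is $m^{b(p-\bar e^2)/2}$ times a polynomial in $\log m$ of degree at most four. By Lemma 4.3, $\|\mathcal M(\zeta)\|_r\lesssim Ln^{b\bar e^2/2-c}$. These terms produce $\pi_2$ and $\pi_4$.

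*Step 4: terms with $\bar e=0$.* Put $x_t=x+\sqrt\alpha X^{1/n}(t)$. The Gaussian process $X^{1/n}$ has variance $O(\log n)$ and increments of variance $O(n|t-s|)$. Hence $\sup_t|x_t-x|\prec q^{-1/2}$. By (4.3), the terms in question sum to
$$2^{-p}\int_0^1f(t)^pA(x_t)^p\,\mathcal C_m(x_t)\,dt,\qquad \mathcal C_m(y):=\sum_{\bar e=0}\int C_m(\mathbf z)\,e^{-\zeta^2K^{1/n}(0)/2}\,\nu_y^e(d\mathbf z). \tag{4.12}$$
The phases $\Theta(x_t)$ have canceled because $\bar e=0$.

By (4.7), (4.11) and $\alpha=-b(i/\sqrt q)^2$, each summand of $\mathcal C_m(y)$ expands in powers of $i/\sqrt q$ with real coefficients that are polynomial in $y$. The summands for $e$ and $-e$ are conjugate, so the odd powers cancel. The substitution $(y,v,e)\mapsto(-y,-v,-e)$ shows that $\mathcal C_m$ is even. Thus the term of order $q^{-2}$ is $m^{pb/2}q^{-2}\mathcal U$, with $y$ in place of $x$.

To compute the term of order $1/q$, write $z_j=ie_j\beta+d_j$. In the next two displays, $\kappa_{jk}$ stands for $\kappa_{jk}+\log m$, also inside $E_e,\Phi_k,P_e,Q_e$. To this order, the total exponent is
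$$-bE_e+i\beta\sum_kd_k\Phi_k+\sum_{j<k}d_jd_k\kappa_{jk}-\frac{b\alpha}2\sum_{j<k}e_je_k\kappa_{jk}^2-\frac12\Big(\sum_jd_j\Big)^2\log n .$$
We expand the exponential, integrate by (4.6) with $\gamma=\sqrt\alpha\,y/2$, and use $\sum_ke_k\Phi_k=2E_e$. The real part of the result is
$$\exp(-bE_e)\Big[1-\frac\alpha2E_e+\gamma^2P_e+\alpha Q_e-\frac12\Big(p^2\gamma^2+\frac{p\alpha}2\Big)\log n\Big]. \tag{4.13}$$

This expression is affine in $\gamma^2$. Integration over $t$ in (4.12) therefore replaces $\gamma^2$ by $\Gamma_p$, defined as the average of $\alpha x_t^2/4$ with weight $f(t)^pA(x_t)^p$. In the terms of order $q^{-2}$, we may replace $x_t$ by $x$ at the cost $O_\prec(q^{-5/2})$.

The last term in (4.13) depends on neither $m$ nor $\mathbf w$, and we absorb it into $\Lambda_p$. The term $-\alpha E_e/2$ changes $b$ to $b_*$. By (4.8), removing $\log m$ from the $\kappa_{jk}$ produces the factor $m^{s_p}$. Each of these three operations changes the bracket in (4.9) only by $q^{-2}\mathcal U+O_\prec(q^{-5/2})$. $\square$

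The next lemma shows that the contribution of $\alpha$ to (4.9) cannot be imitated by $\Lambda_4$ and $\Gamma_4$.

**Lemma 4.5.** *There are finitely many quadruples of filters $\mathbf w_1,\dots,\mathbf w_d$ such that the three vectors $\mathbf W_j(b):=(\mathcal W_j(\mathbf w_l;b))_{l\le d}$, $j=0,1,2$, are linearly independent for every $H\in\mathcal K$.*

*Proof.* Fix $b$ and put $F=\sum_{\bar e=0}\exp(-bE_e)(a_0+a_1P_e+a_2Q_e)$. Suppose that $F$ annihilates all products of four step functions on $[0,1]$ with rational jumps and integral zero. By approximation, $\partial_1\partial_2\partial_3\partial_4F=0$ off the diagonals. We show that $a_0=a_1=a_2=0$.

Write $u_{1,2}=s\pm r/2$ and $u_{3,4}=t\pm r'/2$, where $s\ne t$ and $r,r'>0$ are small. Separating the signs with $e_1=e_2$ from the others gives
$$F=(rr')^bF_++(rr')^{-b}F_-.$$
Here $F_\pm$ are polynomials in $\log r$ and $\log r'$. By symmetry, their coefficients are analytic in $(s,t,r^2,r'^2)$.

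The differential operator equals $(\frac14\partial_s^2-\partial_r^2)(\frac14\partial_t^2-\partial_{r'}^2)$, and it preserves the exponents of $r$ and $r'$ modulo $2$. As $0<b<1$, it annihilates the two parts separately.

The leading term of the first part is $2|s-t|^{-4b}(rr')^b\,\Pi(\log r,\log r')$, where $\Pi$ is a polynomial with quadratic part
$$-2ba_1(\log r-\log r')^2-ba_2(\log^2r+\log^2r').$$
This term must be annihilated by $\partial_r^2\partial_{r'}^2$. Now $\partial_r^2(r^b\Pi)=r^{b-2}(b+\partial)(b-1+\partial)\Pi$, where $\partial$ is the derivative in $\log r$. This operator is injective on polynomials. Hence $\Pi=0$, which gives $a_1=a_2=0$ and then $a_0=0$.

So there are three quadruples with rational jumps and a nonzero determinant. By (4.8), a common dilation that makes all jumps integers multiplies the determinant by a nonzero factor. The determinant is continuous in $b$, and compactness of $\mathcal K$ finishes the proof. $\square$

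## 5. Estimation of the Hermite order and the noise intensity

### 5.1. Large orders

Let $w^\circ=\mathbf 1_{[0,1)}-\mathbf 1_{[1,2)}$ and $\mathbf w^\circ=(w^\circ,w^\circ)$. The kernel $|u-v|^{-b}$ is positive definite, so $\mathcal W_0(\mathbf w^\circ;b)>0$. Put $b_0:=\log_2(S_n(\mathbf w^\circ)/S_{n/2}(\mathbf w^\circ))$ and $j_0:=\lceil4+3/c\rceil$. With $(TS)_m:=S_{m/2}$, define the extrapolated variations
$$\widetilde S:=\Pi_p(T)S,\qquad \Pi_p(t):=\prod_{k\in\{2,4\}}\big(t-2^{-b_0(p-k^2)/2}\big)^{j_0}.$$
Let $\widehat b:=\log_2(\widetilde S_n(\mathbf w^\circ)/\widetilde S_{n/2}(\mathbf w^\circ))$ and $\widehat H:=1-\widehat b/2$. Let $\theta_0,\theta_1,\theta_2$ be the least squares coefficients of the vector $(\widetilde S_n(\mathbf w_l))_{l\le d}$ on $\mathbf W_0(\widehat b),\mathbf W_1(\widehat b),\mathbf W_2(\widehat b)$. Finally, put
$$q_0:=\frac{\widehat b\,\theta_0}{\theta_2},\qquad \widehat u:=\frac{4\theta_1}{\theta_2},\qquad \widehat\sigma^2:=\frac{2\sqrt{2\pi q_0}\;e^{-\widehat u/2}\,S_n(\mathbf w^\circ)}{c_{\widehat H}\,n^{\widehat b}\,\mathcal W_0(\mathbf w^\circ;\widehat b)} .$$

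**Proposition 5.1.** *There is a universal quantity $\mathcal B(b,x^2,\log n)$ with the following property. Let $q\to\infty$ and $q^{2+\eta}\le n\le q^6$ for some $\eta>0$. Then, uniformly for $x$ in compact sets, $\widehat H\to H$ and $\widehat\sigma\to\sigma$ in $\mathsf P_x$-probability, and $\check q:=q_0-\mathcal B(\widehat b,\widehat u,\log n)$ satisfies*
$$\check q-q\prec q^{-c}+q^2n^{-1/2}.$$

*Proof.* By (4.9), $b_0-b\prec q^{-c}$. On sequences $m^s\pi(\log m)$ with $\deg\pi\le4$ we have $(T-2^{-s})^5=0$. Hence $\Pi_p(T)$ reduces the terms with $\pi_2$ and $\pi_4$ to $O_\prec(q^{-c(j_0-4)})=O_\prec(q^{-3})$.

The operator $\Pi_p(T)$ multiplies $m^{s_p}$ by $\Pi_p(2^{-s_p})$, which is within $O_\prec(q^{-c})$ of a nonzero constant. When it acts on the term $q^{-2}\mathcal U$, we may replace $(b_0,s_p)$ by $(b,pb/2)$ in the resulting coefficients, at the cost $O_\prec(q^{-2-c})$. With $\varrho:=q^{-2-c}+n^{-1/2}$, we get
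$$\widetilde S_m(\mathbf w)=\Pi_p(2^{-s_p})\Lambda_p\Big(\frac mn\Big)^{s_p}\Big[(\mathcal W_0+\Gamma_p\mathcal W_1+\alpha\mathcal W_2)(\mathbf w;b_*)+q^{-2}\mathcal U+O_\prec(\varrho)\Big].$$
For $p=2$, this gives $\widehat b=b_*+q^{-2}\mathcal U+O_\prec(\varrho)$. For $p=4$, Lemma 4.5 and smoothness in $b$ then give
$$\frac{\theta_2}{\theta_0}=\alpha+q^{-2}\mathcal U+O_\prec(\varrho),\qquad \frac{\theta_1}{\theta_0}=\frac{\alpha x^2}4+O_\prec(q^{-3/2}+\varrho).$$
Since $b_*/\alpha=q+1/2$ and $q\varrho$ is at most a negative power of $q$, it follows that
$$q_0=q+\mathcal U+O_\prec(q^2\varrho),\qquad \widehat u=x^2+O_\prec(q^{-1/2}+qn^{-1/2}).$$
We take this last $\mathcal U$ as $\mathcal B$. Evaluating it at $(\widehat b,\widehat u)$ adds an error $O_\prec(q^2\varrho)$. The consistency of $\widehat\sigma$ follows from (4.5) and $S_n(\mathbf w^\circ)=\Lambda_2(\mathcal W_0(\mathbf w^\circ;b)+o_{\mathsf P}(1))$. $\square$

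### 5.2. Small orders

For small orders, quadratic variations suffice. As in [7], we read the order from the size of their fluctuations. Let $m$ be the largest power of two with $m^3\le n$, and put
$$\widehat b:=1+\frac{\log(V_{m^2}/V_m)}{\log m},\qquad \widehat\sigma^2:=\frac{V_m^2}{V_{m^2}},\qquad \check q:=\frac{-\widehat b\,\log m}{\log\big|\log(V_mV_{m^3}/V_{m^2}^2)\big|}.$$
Again, $\widehat H:=1-\widehat b/2$.

**Proposition 5.2.** *If $2\le q\le(\log n)^{1/3}$, then $\widehat H-H$, $\widehat\sigma-\sigma$ and $\check q-q$ tend to zero in probability.*

*Proof.* By passing to subsequences, we may assume that $q$ is constant or tends to infinity. In both cases there is a random variable $\Xi$, almost surely nonzero, such that
$$\log V_k=(b-1)\log k+\log\sigma^2+\lambda_k(\Xi+o_{\mathsf P}(1)),\qquad k\in\{m,m^2,m^3\}.$$
For $q\to\infty$, this is (3.1). For constant $q\ge2$, we use [7, Theorem 5.3]. It states that if $f$ is Hölder continuous of order greater than $\alpha$, then $n^\alpha(n^{2H-1}V_n-\sigma^2)$ converges in probability to a positive multiple of $\int_0^1f^2\,dZ^{1-\alpha,2}$. This limit is almost surely nonzero by Lemma A.3.

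The expansion gives $\widehat b=b+o_{\mathsf P}(1/\log m)$ and $\widehat\sigma\to\sigma$. The denominator of $\check q$ equals $-\alpha\log m+\log q+O_{\mathsf P}(1)$. Hence $\check q-q=O_{\mathsf P}(q^2\log q/\log m)$. $\square$

### 5.3. Unknown range of the order

To choose between the two procedures, we need a rough preliminary estimate. Let $k$ be the largest power of two with $k^2\le n$, and put
$$\widetilde q:=\big|Y(w^\circ_{k^2,0})\big/Y(w^\circ_{k,0})^2\big|^4 .$$

**Lemma 5.3.** *Uniformly in $2\le q\le\sqrt n$, we have $\log(\widetilde q/q)=O_{\mathsf P}(1)$.*

*Proof.* Let $m\in\{k,k^2\}$ and $\varphi=w^\circ_{2,0}$. By the Hölder continuity of $f$ and the bound $\|Y_t-Y_0\|_2\lesssim t^H$,
$$\|Y(w^\circ_{m,0})-f(0)Z(w^\circ_{m,0})\|_2\lesssim m^{b/2-1/2}=o(q^{-1/4}m^{b/2}).$$
By self-similarity, $Z(w^\circ_{m,0})$ has the law of $(m/2)^{b/2}Z(\varphi)$. So it suffices to show that $\log|q^{1/4}Z(\varphi)|$ is tight in $q$. Each of these variables is finite almost surely by Lemma A.3.

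Let $q\to\infty$ and fix $x$. Proposition 4.2, Lemma 4.1 and Cauchy's estimate on $\mathbb D$ give
$$A^{-1}Z(\varphi)=\operatorname{Re}(e^{i\Theta}\mathsf M)+o_{\mathsf P_x}(1),\qquad \mathsf M:=\lim_{\ell\downarrow0}\int\varphi(t)\,{:}e^{i\beta X_0^\ell(t)}{:}\,dt.$$
The $j$th chaos component of $\operatorname{Re}(e^{i\theta}\mathsf M)$ has variance
$$\cos^2\Big(\theta+\frac{j\pi}2\Big)\frac{b^j}{j!}\iint\varphi(s)\varphi(t)\log^j\frac1{|s-t|}\,ds\,dt.$$
As $j\to\infty$, the double integral is asymptotic to $2\,j!\int\varphi^2$. By Lemma A.3, $\operatorname{Re}(e^{i\theta}\mathsf M)\ne0$ almost surely for each $\theta$. Passing to subsequences along which $e^{i\Theta}$ converges proves tightness under $\mathsf P_x$. Integration over $x$ finishes the proof. $\square$

If $\widetilde q\le(\log n)^{1/4}$, we use the estimators of Section 5.2. Otherwise, we use those of Section 5.1 on the subgrid of size $n':=\min(n,2^{\lceil5\log_2\widetilde q\rceil})$. Call the results $\widehat H_n$, $\widehat\sigma_n$ and $\check q_n$, and let $\widehat q_n$ be the integer nearest to $\check q_n$. These estimators depend only on the observations and on $\mathcal K$.

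**Theorem 5.4.** *Let $H$, $f$, $g$ and $Y_0$ be as in Section 2. For every $\vartheta<1/2$ and $\eta>0$,*
$$\sup_{2\le q\le n^\vartheta}\mathsf P\Big(|\widehat q_n-q|>n^\eta\frac{q^2}{\sqrt n}\ \text{ or }\ |\widehat\sigma_n-\sigma|+|\widehat H_n-H|>\eta\Big)\xrightarrow[n\to\infty]{}0 .$$
*In particular, $\widehat q_n/q\to1$ in probability, uniformly in $2\le q\le n^\vartheta$. If $\vartheta<1/4$, then $\sup_{2\le q\le n^\vartheta}\mathsf P(\widehat q_n\ne q)\to0$.*

*Proof.* It suffices to argue along subsequences of an arbitrary sequence $q=q_n$. Along a subsequence with $q\le(\log n)^{1/3}$, the first procedure is covered by Proposition 5.2. Along one with $q>(\log n)^{1/3}$, it is used with vanishing probability by Lemma 5.3.

Likewise, the second procedure is used with vanishing probability if $q$ is bounded. Suppose that $q\to\infty$. Outside an event of arbitrarily small probability, $N$ lies in a fixed compact set and $n'$ takes one of boundedly many deterministic values comparable to $\min(n,q^5)$. Proposition 5.1 applies to each of these values.

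In all cases, $|\check q_n-q|\le o_{\mathsf P}(1)+n^{\eta/2}q^2n^{-1/2}$. If the last term is below $1/4$, rounding gives $\widehat q_n=q$ with probability tending to one. Otherwise, rounding changes the bound by at most a constant factor. $\square$

## 6. Lower bounds

We first show that the observations cannot separate two orders whose phases agree and whose parameters $\gamma$ are close. A tilde marks the objects belonging to the second order. The same $\varepsilon$ is used for both.

**Proposition 6.1.** *Let $q\to\infty$ and $q\le\tilde q\le4q$. Let $x,\tilde x$ lie in a compact set and satisfy $\Theta(x)\equiv\widetilde\Theta(\tilde x)$ modulo $2\pi$. Put*
$$\varrho:=|\gamma-\tilde\gamma|+|\alpha-\tilde\alpha|+q^{-3/2},$$
*and assume that $n\varrho^2\le q^{-\eta}$ for some fixed $\eta\in(0,1)$. Then the total variation distance between the law of $(Z^{H,q}_{i/n}/A(x))_{i\le n}$ under $\mathsf P_x$ and the law of $(Z^{H,\tilde q}_{i/n}/\tilde A(\tilde x))_{i\le n}$ under $\mathsf P_{\tilde x}$ tends to zero, uniformly in these parameters.*

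*Proof.* We build both processes from the same $W$. Fix $\tau\in(0,\eta/6)$ and a power of two $k\asymp q^\tau$. Divide each observation cell $I$ into $k$ cells $J$ of length $1/m$, where $m=nk$.

*Step 1: local directions.* Let $B_J$ be the set of intervals that start in the first third of $J$ and end in its last third. The functions $h_J=\mu(B_J)^{-1/2}\mathbf 1_{B_J}$ are orthonormal. Put $g_J=W(h_J)$.

Shifting $W$ by $yh_J$ adds $y\psi_J$ to $X^\varepsilon$, where $\psi_J$ is supported in $J$. By the scale invariance of $\mu$, for $J=[t_i,t_{i+1}]$ we have
$$\psi_J(t)=\psi(mt-i)\big(1+O(L/q)\big),\qquad \|\psi_J-\tilde\psi_J\|_\infty\lesssim L|\alpha-\tilde\alpha|,$$
with a fixed bounded function $\psi\ge0$ that is positive inside $[0,1]$. Thus $m^HA^{-1}Z(\mathbf 1_J)=F_J(g_J)$, where $F_J$ is a polynomial of degree at most $q$. Its coefficients depend only on the part $W^\perp$ of $W$ orthogonal to all the $h_J$. Put $P_J(y):=F_J(g_J+y)$.

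*Step 2: derivatives.* The proof of (4.4) also gives, for $j\le2$,
$$P_J^{(j)}(0)=m^H\operatorname{Re}\Big[e^{i\Theta}\int z^jM_z(\mathbf 1_J\psi_J^j)\,\nu_x(dz)\Big] \tag{6.1}$$
up to a remainder of negligible $L^2$-norm. Indeed, $Z-Z^\varepsilon$ has degree at most $q$ in $W$, so each derivative multiplies its $L^2$-norm by at most $\sqrt q$.

Expand the integrand in (6.1) to second order at $z=i\beta$. Lemma 4.1 and Cauchy's estimates on $\mathbb D$ control the coefficients, their dependence on $\alpha$, and the remainder. By (4.6), the first two moments of $\nu_x$ and $\tilde\nu_{\tilde x}$ differ by $O(\varrho)$. We obtain, for $y=0$,
$$P_J''(y)\prec1,\qquad |P_J(y)-\tilde P_J(y)|+|P_J'(y)-\tilde P_J'(y)|\prec\varrho. \tag{6.2}$$
By the Cameron–Martin formula and the Cauchy–Schwarz inequality, (6.2) holds for each $|y|\le1$. By Markov's inequality for polynomials, the supremum over $[-1,1]$ of a polynomial of degree at most $4q$ is at most twice its maximum on a grid of mesh $q^{-3}$. So (6.2) also holds for the supremum over $|y|\le1$.

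*Step 3: non-degeneracy.* By (6.1),
$$P_J'(0)=m^{-b/2}\operatorname{Re}\big[i\beta e^{i\Theta}M_{i\beta}(\psi_{m,i})\big]+O_\prec(q^{-1/2}).$$
We square this and apply Lemma 4.3 with $p=2$, $\mathbf w=(\psi,\psi)$ and $z_j=\pm i\beta$. For opposite signs, $\zeta=0$ and $\mathcal E_i=1$. Hence
$$\frac1k\sum_{J\subset I}P_J'(0)^2=\frac b2m^{-b}C_m(i\beta,-i\beta)+O_\prec(k^{-c}+q^{-1/2}).$$
The main term is bounded below because $\psi\ge0$. So there is a constant $c_0>0$ such that, with probability tending to one, every $I$ contains a cell $J$ with $|P_J'(0)|\ge c_0$.

*Step 4: conditioning.* Let $s=q^{-\tau}$, and write $g_J=\sqrt{1-s^2}\,g_J'+sU_J$ with independent standard normal variables $g_J',U_J$. Put $R_J(u):=F_J(\sqrt{1-s^2}\,g_J'+su)$. In each $I$, select a cell $J(I)$ that maximizes $|R_J'(0)|$, and write $U_I=U_{J(I)}$.

Let $\mathcal G$ be generated by $W^\perp$, all the $g_J'$, and the unselected $U_J$. The selection does not involve any $U_J$, so the $U_I$ are independent standard normal variables given $\mathcal G$. The normalized increments over $I$, multiplied by $m^H$, are $G_I(U_I)$ and $\tilde G_I(U_I)$, where
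$$G_I(u):=R_{J(I)}(u)+\sum_{J\subset I,\ J\ne J(I)}R_J(U_J).$$
The function $\tilde G_I$ is defined with the same selection. Both functions are $\mathcal G$-measurable.

We have $R_J(u)=P_J(s(u-U_J))$, and $\max_J|U_J|\le\log q$ with probability tending to one. By Steps 2 and 3, the following $\mathcal G$-measurable event has probability tending to one: for all $I$ and $|u|\le4\log q$,
$$|G_I'|\ge c_0s/2,\qquad |G_I''|\le s,\qquad |G_I-\tilde G_I|+|G_I'-\tilde G_I'|\le q^{2\tau}\varrho. \tag{6.3}$$

*Step 5: change of variables.* On the event (6.3), the map $G_I^{-1}\circ\tilde G_I$ is defined for $|u|\le3\log q$ and is within $O(q^{3\tau}\varrho)$ of the identity in $C^1$. A smooth cutoff gives a compactly supported function $d_I$ with $\|d_I\|_{C^1}\lesssim q^{3\tau}\varrho\to0$ and
$$\tilde G_I(u)=G_I(u+d_I(u)),\qquad |u|\le\log q.$$
For a standard normal $U$ and $d=d_I$, the Kullback–Leibler divergence of the law of $U+d(U)$ from that of $U$ is
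$$\mathsf E\Big[Ud+\frac{d^2}2-\log(1+d')\Big]=\mathsf E\Big[\frac{d^2}2+d'-\log(1+d')\Big]\lesssim q^{6\tau}\varrho^2,$$
by Gaussian integration by parts. Summing over the $n$ cells and using Pinsker's inequality, we bound the conditional total variation distance by
$$C(nq^{6\tau}\varrho^2)^{1/2}+n\,\mathsf P(|U|>\log q)\to0.\qquad\square$$

**Theorem 6.2.** *Let $H\in(1/2,1)$ be known, and let $Y=\sigma Z^{H,q}$ be observed at the points $i/n$. No sequence of estimators satisfies any one of the following for all $\sigma\in[1,2]$:*

1. $\sup_{2\le q\le n^\vartheta}\mathsf P(|\widehat q_n/q-1|>1/2)\to0$, *where $\vartheta>1/2$;*
2. $\sup_{2\le q\le n^\vartheta}\mathsf P(|\widehat\sigma_n-\sigma|>1/20)\to0$, *where $\vartheta>1/2$;*
3. $\sup_{2\le q\le n^\vartheta}\mathsf P(\widehat q_n\ne q)\to0$, *where $\vartheta>1/3$.*

*Proof.* Let $q=\lfloor n^\vartheta/4\rfloor$. Take $\tilde q=4q$ in the first two cases and $\tilde q=q+4$ in the third. For $x\in[0,1/2]$, let $\tilde x$ be the solution of $\widetilde\Theta(\tilde x)\equiv\Theta(x)$ modulo $2\pi$ that is nearest to $x\sqrt{\tilde q/q}$. By (4.5), we have the following.

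- If $\tilde q=4q$, then $\tilde x=2x+O(q^{-1/2})$ and $\varrho\lesssim q^{-1}$.
- If $\tilde q=q+4$, then $\tilde x=x+O(q^{-1})$ and $\varrho\lesssim q^{-3/2}$.

So Proposition 6.1 applies in each case.

For $\sigma\in[1.1,1.4]$, put $\tilde\sigma=\sigma A(x)/\tilde A(\tilde x)$. In the first two cases, $\tilde\sigma/\sigma=\sqrt2\,e^{-3x^2/4}+o(1)$, which eventually lies in $[1.17,1.42]$. In the third case, $\tilde\sigma/\sigma\to1$. Thus $\tilde\sigma\in[1,2]$ for large $n$, and no value of the estimator is within the stated tolerance for both $(q,\sigma)$ and $(\tilde q,\tilde\sigma)$.

Let $\mathrm{err}_n(q,x,\sigma)$ be the probability under $\mathsf P_x$ that the estimator exceeds its tolerance. By Proposition 6.1,
$$\mathrm{err}_n(q,x,\sigma)+\mathrm{err}_n(\tilde q,\tilde x,\tilde\sigma)\ge1-o(1) \tag{6.4}$$
uniformly on $[0,1/2]\times[1.1,1.4]$.

The map $x\mapsto\tilde x$ is piecewise $C^1$ with derivative $\sqrt{q/\tilde q}+o(1)$. Each point has boundedly many preimages, since these lie in an interval of length $O(q^{-1/2})$ and have the same phase. Hence, if $(x,\sigma)$ is uniform on the rectangle, then $(\tilde x,\tilde\sigma)$ has a bounded density on $[-2,2]\times[1,2]$.

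Suppose that the asserted convergence holds for every $\sigma\in[1,2]$. The normal density is bounded below on $[-2,2]$. By dominated convergence, the integral of $\mathrm{err}_n$ over $[-2,2]\times[1,2]$ then tends to zero for both orders. This contradicts (6.4). $\square$

**Remark 6.3.** Theorems 5.4 and 6.2 determine the critical exponent $1/2$ for consistency. They do not describe the window $q=n^{1/2+o(1)}$. The lower bound uses that both $q$ and $\sigma$ are unknown, and we make no claim about the threshold when one of them is given.

## Appendix A. Auxiliary lemmas

**Lemma A.1.** *Let $r\ge2$, $a>0$ and $k\delta\le1$. Let $U_i$ be indexed by $k$ consecutive integers, and suppose that $U_i$ depends only on the restriction of $W$ to the intervals meeting $[i\delta,(i+R)\delta]$. Assume that $\|U_i\|_r\le1$ and $\|\mathsf E[U_i\mid\mathcal F_\ell]\|_r\le(\delta/\ell)^a$ for $\delta\le\ell\le1$. Then*
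$$\Big\|\sum_iU_i\Big\|_r\le C_{r,a,R}\,k^{1-\min(a,1/2)}\log(2k).$$

*Proof.* We telescope over the scales $\ell=2^j\delta$ with $2^j\le k$. For $j\ge1$, group the differences $\mathsf E[U_i\mid\mathcal F_{\ell/2}]-\mathsf E[U_i\mid\mathcal F_\ell]$ into blocks of $(R+1)2^j$ consecutive indices. There are $O(k2^{-j})$ blocks, and each block sum has norm $O(2^{j(1-a)})$.

No interval shorter than $\ell$ affects two non-adjacent blocks. Given $\mathcal F_\ell$, the even block sums are therefore independent and centered, and so are the odd ones. By the Burkholder and Minkowski inequalities, scale $j$ contributes $O(k^{1/2}2^{j(1/2-a)})$.

In the same way, the terms $U_i-\mathsf E[U_i\mid\mathcal F_\delta]$ contribute $O(k^{1/2})$. The conditional expectations at the largest scale contribute $O(k^{1-a})$. Summation gives the claim. $\square$

**Lemma A.2.** *Let $p\in\{2,4\}$, $e\in\{\pm1\}^p$, $u\in[0,R]^p$ and $d_{jk}=|u_j-u_k|\vee\delta$, where $0\le\delta\le1$. Then*
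$$\prod_{j<k}d_{jk}^{\,be_je_k}\lesssim\sum_{\mathcal P}\prod_{\{j,k\}\in\mathcal P}|u_j-u_k|^{-b},$$
*where $\mathcal P$ runs over the pairings of $\{1,\dots,p\}$. The right-hand side belongs to $L^r([0,R]^p)$ for $r<1/b$.*

*Proof.* The claim is clear if $p=2$ or if all signs agree. In the other cases we use the triangle inequality for $d$.

If $e=(+,+,-,-)$, we may assume that $d_{13}$ is the smallest distance between opposite signs. Then $d_{12}\le2d_{23}$ and $d_{34}\le2d_{14}$, so the product is at most $4^b(d_{13}d_{24})^{-b}$.

If $e=(+,+,+,-)$, we may assume that $d_{14}\le d_{24},d_{34}$. Then $d_{12}\le2d_{24}$ and $d_{13}\le2d_{34}$, so the product is at most $(4d_{23}/d_{14})^b$. The remaining sign patterns follow by symmetry. $\square$

**Lemma A.3.** *Let $F$ be a square integrable functional of an isonormal Gaussian process $W$. Suppose that $F$ is not almost surely zero and that the $L^2$-norms of its chaos components decay geometrically. Then $\mathsf P(F=0)=0$.*

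*Proof.* Let $W'$ be an independent copy of $W$ and put $W_t=W\cos t+W'\sin t$. The $j$th chaos component of $F(W_t)$ is a trigonometric polynomial in $t$ of degree at most $j$. The $L^2$-norms of its coefficients do not exceed the norm of that component. Hence $t\mapsto F(W_t)$ has a real analytic version, which either vanishes identically or has finitely many zeros in $[0,2\pi]$. By Fubini's theorem,
$$\int_0^{2\pi}\mathsf P\big(F(W_t)=0,\ F(W_{t+\pi/2})\ne0\big)\,dt=0.$$
The integrand equals $\mathsf P(F=0)\,\mathsf P(F\ne0)$, and the second factor is positive. $\square$
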